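\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\def\mC{\mathbb{C}} \def\mR{\mathbb{R}}
\def\Tr{\mathrm{Tr}} \def\re{\mathrm{e}} \def\rd{\mathrm{d}} \def\rT{\mathrm{T}}
\def\ox{\otimes} \def\eps{\epsilon} \def\bk{\mathbf{k}} \def\bE{\mathbf{E}}
\def\fH{\mathfrak{H}} \def\fG{\mathfrak{G}} \def\fK{\mathfrak{K}} \def\fE{\mathfrak{E}}
\def\cA{\mathcal{A}} \def\cC{\mathcal{C}} \def\cD{\mathcal{D}} \def\cE{\mathcal{E}}
\def\cF{\mathcal{F}} \def\cI{\mathcal{I}} \def\cJ{\mathcal{J}} \def\cN{\mathcal{N}}
\def\cP{\mathcal{P}} \def\cR{\mathcal{R}} \def\cS{\mathcal{S}} \def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}

\title{\bf Infinite Decoherence Time by Direct Energy Coupling:\\
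How Much Finite-Level Systems and Damped Oscillators Can Store Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers open quantum systems with fixed Markovian coupling to vacuum fields, and asks how much they can store forever when only the Hamiltonian is chosen. For finite-level systems, we allow time-varying Hamiltonians of unlimited strength. They can make the mean-square decoherence time of a $K$-level subsystem arbitrarily large, at every fidelity level, if and only if the algebra generated by the Lindblad operators (without their adjoints) has a $K$-dimensional error-correcting code. In this case, a constant Hamiltonian makes the time infinite. Perfect storage in interconnections is thereby identified with zero-error communication, and every finite-dimensional channel arises in this way. In particular, there are two independently damped eight-level systems, each of which loses a qubit under any Hamiltonian, while their direct energy coupling retains it forever. We also consider $N$ oscillators with independent photon loss. The largest dimension which they can store exactly, with bounded mean-square photon number, is shown to be the $N$th power of the ratio of the arithmetic and geometric means of the loss rates, up to a factor $\re^{O(N)}$. For equal rates and large $N$, the number of stored qubits is of order $N$. The oscillator construction uses a constant, unbounded and nonpolynomial Hamiltonian and no added dissipation.
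\end{abstract}

\section{INTRODUCTION}

A quantum memory has to keep noncommuting variables near their initial values in spite of its interaction with the environment. In the Hudson-Parthasarathy framework \cite{HP}, such a system is specified by a Hamiltonian and by operators of coupling to external fields. The coupling is often imposed, whereas the Hamiltonian can be modified, in particular by a direct energy coupling with other systems, which have their own noise. Vladimirov and Petersen \cite{VP} measured the memory performance of finite-level systems by a mean-square decoherence time and posed the problem of maximizing it. They solved this problem for a second-order expansion in the fidelity parameter, where the Hamiltonian affects only the quadratic term. This leaves open whether the exact problem has a finite value. In other words, can an interconnection stop decoherence altogether, and if so, how much can it store?

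For a fixed finite-dimensional Markovian evolution, the information which survives forever is described by noiseless subsystems and the peripheral spectrum \cite{KLV,K,BNPV}. The resulting infinite-time capacities are additive and efficiently computable \cite{SRD,FRT}. Hamiltonians which make a given subsystem invariant were studied in \cite{TV}. When the Hamiltonian is free and the number of noisy qubits grows, long but finite storage times are obtained in \cite{PKSC,BGH,MRW}, where \cite{BGH} uses nonunital noise as a refrigerator. Autonomous error correction (see, for example, \cite{LNWGJ}) relies on an additional resource, engineered dissipation.

In the present paper, we first give a complete answer for finite-level systems. We show that, over an infinite horizon, no time-varying Hamiltonian preserves more than a zero-error code of an explicit operator space, and that every such code is preserved exactly by a constant Hamiltonian (Theorems~\ref{th:static}--\ref{th:time}). The second statement combines ideas of \cite{KLV,K,TV}. The first one is the main step, and its proof uses a determinant identity from which the Hamiltonian cancels. The operator space of an interconnection is the tensor product of those of its parts, and these spaces reproduce the zero-error coding problem of an arbitrary quantum channel (Theorem~\ref{th:univ}). The additivity of the uncontrolled theory is therefore lost. The examples of Shirokov \cite{S} and of Cubitt and Smith \cite{CS} turn into systems which forget separately but form a perfect memory when coupled. This differs from the superactivation of fixed points in \cite{GFY}, which concerns uncoupled systems whose undamped oscillations match.

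Perfect memories do not occur in networks of damped qubits or of truncated damped oscillators. We show that they do occur for untruncated oscillators, even with bounded mean-square photon number. For $N$ oscillators with loss rates $\kappa_1,\ldots,\kappa_N$, the largest dimension $K_*$ which can be stored exactly under this constraint satisfies
\begin{equation}
\label{law}
    \ln K_* = N\ln\frac{(\kappa_1+\ldots+\kappa_N)/N}{(\kappa_1\cdots\kappa_N)^{1/N}}+O(N)
\end{equation}
uniformly in the rates (Theorem~\ref{th:law}). The upper bound adapts the transposition argument of Holevo and Werner \cite{HW} to the purity balance. The lower bound uses the Zak representation \cite{Z,PBM} of the Gottesman-Kitaev-Preskill codes \cite{GKP}, together with a constant Hamiltonian which passes the entropy of weakly damped oscillators on to the others.

\section{OPEN QUANTUM SYSTEM AS A MEMORY}
\label{sec:sys}

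As in \cite{VP}, we start with a finite-level system. Its space is $\fH:=\mC^d$, and its variables $X:=(X_j)_{1\le j\le d^2-1}$ form a basis of the traceless self-adjoint operators on $\fH$. The system has a Hamiltonian $H=E^\rT X$, with a real energy vector $E$, and self-adjoint coupling operators $L_1,\ldots,L_{2r}$. It obeys a quantum stochastic differential equation $\rd X=(AX+b)\rd t+B(X)\rd W$ driven by vacuum fields. We will only need the corresponding master equation
\begin{equation}
\label{master}
    \dot\rho=-i[H,\rho]+\cD(\rho),
    \qquad
    \cD(\rho):=\sum_{j=1}^r c_j\rho c_j^\dagger-\frac12(Q\rho+\rho Q),
    \qquad
    Q:=\sum_{j=1}^r c_j^\dagger c_j,
\end{equation}
where $c_j:=L_{2j-1}+iL_{2j}$ are the Lindblad operators. The matrix $A$ represents the right-hand side of (\ref{master}) on traceless operators. The $c_j$ are fixed, while $H$ can be any piecewise continuous function of time, with no bound on its norm. The propagator of (\ref{master}) from time $t_0$ to time $t$ is denoted by $\Phi_{t,t_0}$. It is a channel, that is, a completely positive trace-preserving map. Operators and channels are extended by the identity to other tensor factors.

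A \emph{$K$-level memory}, with $2\le K\le d$, consists of an isometry $U:\mC^K\ox\fG\to\fH$ and a state $\omega$ on an auxiliary space $\fG$. The stored variables and the initial state are
\[
    Z_j:=U(\sigma_j\ox I)U^\dagger,
    \quad j=1,\ldots,K^2-1,
    \qquad
    \rho_0:=U(K^{-1}I\ox\omega)U^\dagger .
\]
Here, $\sigma_j$ are traceless Hermitian matrices with $\Tr(\sigma_j\sigma_k)=K\delta_{jk}$, such as the Pauli matrices for $K=2$. Since $Z=FX$ for a real matrix $F$, the choice of $U$ is a choice of the weighting matrix $F^\rT F$ in \cite{VP}. In view of $\sum_j\sigma_j^2=(K^2-1)I$, the mean-square deviation and the decoherence time of \cite{VP} become
\[
    \Delta(t):=\sum_j\bE\big((Z_j(t)-Z_j(0))^2\big),
    \qquad
    \tau(\eps):=\inf\{t\ge0:\ \Delta(t)>\eps(K^2-1)\}.
\]
We denote by $\tau_K(\eps)$ the supremum of $\tau(\eps)$ over all $H(\cdot)$, $U$ and $\omega$. The memory is \emph{perfect} if $\Delta\equiv0$, or equivalently, if $\tau(\eps)=+\infty$ for all $\eps>0$.

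It is convenient to add a noiseless reference copy of $\mC^K$, which is only used for the analysis. Let $\Omega:=K^{-2}(I+\sum_j\overline{\sigma}_j\ox\sigma_j)$ be the projection onto the maximally entangled vector, and put
\[
    J(t):=\Phi_{t,0}\big(U(\Omega\ox\omega)U^\dagger\big),
    \qquad
    f_0:=\Tr(JUU^\dagger),
    \qquad
    f:=\Tr\big(JU(\Omega\ox I)U^\dagger\big),
\]
so that $0\le f\le f_0\le1$. For vacuum fields, $\bE(Z_j(t)Z_j(0))=\Tr(Z_j\Phi_{t,0}(Z_j\rho_0))=\Tr(J(t)(\overline{\sigma}_j\ox Z_j))$. These quantities add up to $K^2f-f_0$, while $\sum_j\bE(Z_j(t)^2)=(K^2-1)f_0$. Hence,
\begin{equation}
\label{Del}
    \Delta=(K^2-1)(1-f_0)+2K^2(f_0-f).
\end{equation}
In particular, the memory is perfect if and only if $f\equiv1$, which means that, for some states $\omega(t)$ on $\fG$,
\begin{equation}
\label{perfect}
    J(t)=U(\Omega\ox\omega(t))U^\dagger,
    \qquad t\ge0 .
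\end{equation}

\section{COUPLING ALGEBRA AND CONSERVED VARIABLES}

Let $\cA$ be the linear span of all products of $c_1,\ldots,c_r$, including the empty product $I$. The adjoints $c_j^\dagger$ are not included in these products. We associate with the system the space
\begin{equation}
\label{S}
    \cS:=\mathrm{span}\{x^\dagger y:\ x,y\in\cA\}.
\end{equation}
It is an \emph{operator system}, that is, a matrix subspace which contains $I$ and is closed under the adjoint. A \emph{code of type} $\bk:=(k_1,\ldots,k_p)$ for an operator system $\cS$ is a family of nonzero operators $V_\alpha:\mC^{k_\alpha}\to\fH$ such that
\begin{equation}
\label{code}
    V_\alpha^\dagger\cS V_\alpha\subset\mC I,
    \qquad
    V_\alpha^\dagger\cS V_\beta=\{0\}
    \quad{\rm for}\ \alpha\ne\beta .
\end{equation}
These are the Knill-Laflamme conditions \cite{KL} for keeping a classical label $\alpha$ together with a $k_\alpha$-level quantum state. We denote by $q(\cS)\ge1$ the largest $K$ for which there is a code of type $(K)$. The following theorem combines the subsystem construction of \cite{KLV,K} with the Hamiltonian compensation of \cite{TV}.

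\begin{thm}
\label{th:static}
Suppose the space (\ref{S}) has a code of type $\bk$. Then there are isometries $U_\alpha:\mC^{k_\alpha}\ox\fG_\alpha\to\fH$ with mutually orthogonal ranges such that, for the constant Hamiltonian
\begin{equation}
\label{Hc}
    H:=\frac i2[Q,P],
    \qquad
    P:=\sum_{\alpha=1}^pU_\alpha U_\alpha^\dagger,
\end{equation}
and all operators $\xi$ on $\mC^{k_\alpha}$ and $\omega$ on $\fG_\alpha$,
\begin{equation}
\label{cons}
    \Phi_{t,0}\big(U_\alpha(\xi\ox\omega)U_\alpha^\dagger\big)
    =U_\alpha\big(\xi\ox\re^{t\cD_\alpha}(\omega)\big)U_\alpha^\dagger,
    \qquad t\ge0 .
\end{equation}
Here, $\cD_\alpha$ is a Lindblad generator on $\fG_\alpha$.
\end{thm}
\begin{proof}
Put $\fG_\alpha:=\cA V_\alpha$. By (\ref{code}), the relation $g^\dagger g'=\langle g,g'\rangle I$ defines an inner product on this space of operators, and the maps $U_\alpha(z\ox g):=gz$ are isometries with orthogonal ranges. If $c_{j\alpha}$ denotes the left multiplication by $c_j$ on $\fG_\alpha$, then
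\[
    c_jU_\alpha=U_\alpha(I\ox c_{j\alpha}),
    \qquad
    U_\beta^\dagger QU_\alpha=\delta_{\alpha\beta}I\ox Q_\alpha,
    \qquad
    Q_\alpha:=\sum_jc_{j\alpha}^\dagger c_{j\alpha}.
\]
From (\ref{Hc}), we obtain $(-iH-\frac12Q)U_\alpha=-\frac12PQU_\alpha=-\frac12U_\alpha(I\ox Q_\alpha)$. Substitution in (\ref{master}) gives (\ref{cons}), where $\cD_\alpha$ has the Lindblad operators $c_{j\alpha}$.
\end{proof}

Note that $\|H\|=\frac12\|(I-P)QP\|\le\frac14\|Q\|$, so that the Hamiltonian is no stronger than the dissipation.

\section{DECOHERENCE TIME UNDER ARBITRARY HAMILTONIANS}

We will now show that strong or time-varying Hamiltonians preserve nothing more in the long run. Let $\cR_T$ be the closure of the set of all propagators $\Phi_{t,0}$ with $t\ge T$ and arbitrary $H(\cdot)$, and let $\cR_\infty:=\bigcap_{T>0}\cR_T$. These sets are nonempty, compact and closed under composition. For a type $\bk$, put $k:=k_1+\ldots+k_p$ and let $P_1,\ldots,P_p$ be the projections onto consecutive coordinate blocks of $\mC^k$ of these dimensions. The channel
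\[
    \cC_\bk(\xi):=\sum_{\alpha=1}^pP_\alpha\xi P_\alpha
\]
is the ideal memory of type $\bk$.

\begin{lem}
\label{lem:det}
Suppose $\cF\Phi\cE=\cC_\bk$ for some channels $\cE$, $\cF$ and some $\Phi\in\cR_T$ with $T>0$. Then the space (\ref{S}) has a code of type $\bk$.
\end{lem}
\begin{proof}
Let $\varphi_\alpha\in\mC^k\ox\mC^k$ be the maximally entangled unit vector of the $\alpha$th block, and put $\Pi:=\sum_\alpha\varphi_\alpha\varphi_\alpha^\dagger$. The first tensor factor is a reference, on which the channels do not act. Choose propagators $\Phi^{(\nu)}_{t_\nu,0}\to\Phi$ with $t_\nu\ge T$. Since $\cC_\bk(\Pi)=\Pi$, there are numbers $\eta_\nu\in(0,1]$ such that
\begin{equation}
\label{eta}
    \Tr\big((I-\Pi)\,\cF\Phi^{(\nu)}_{t_\nu,0}\cE(\Pi/p)\big)\le\eta_\nu,
    \qquad
    \eta_\nu\to0 .
\end{equation}
With $D:=kd$, consider the states
\[
    J_\nu(t):=\Phi^{(\nu)}_{t,0}\big((1-\eta_\nu)\cE(\Pi/p)+\eta_\nu I/D\big)
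\]
on $\mC^k\ox\fH$. They are positive definite. Indeed, $J_\nu(t)$ dominates the solution of (\ref{master}) without the terms $c_j\rho c_j^\dagger$, and this solution is congruent to $J_\nu(0)\succ0$. The Hamiltonian cancels from the derivative of the determinant:
\begin{equation}
\label{det}
    \frac{\rd}{\rd t}\ln\det J_\nu
    =\Tr(J_\nu^{-1}\dot J_\nu)
    =\sum_j\Tr(J_\nu^{-1/2}c_jJ_\nu c_j^\dagger J_\nu^{-1/2})-k\,\Tr\, Q .
\end{equation}
We have $\det J_\nu(T)\le1$ and $\det J_\nu(0)\ge(\eta_\nu/D)^D$. Hence, at some time $t_\nu'\in[0,T]$, the sum in (\ref{det}) does not exceed
\[
    M_\nu:=k\,\Tr\, Q+\frac DT\ln\frac D{\eta_\nu}.
\]
The state $J_\nu':=J_\nu(t_\nu')$ therefore satisfies $c_jJ_\nu'c_j^\dagger\preccurlyeq M_\nu J_\nu'$ for all $j$. By induction, $wJ_\nu'w^\dagger\preccurlyeq M_\nu^\ell J_\nu'$ for any product $w$ of $\ell$ Lindblad operators. For the channels $\cF_\nu:=\cF\Phi^{(\nu)}_{t_\nu,t_\nu'}$, it follows from (\ref{eta}) that
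\begin{equation}
\label{words}
    \Tr\big((I-\Pi)\cF_\nu(wJ_\nu'w^\dagger)\big)
    \le M_\nu^\ell\,\Tr\big((I-\Pi)\cF_\nu(J_\nu')\big)
    \le2\eta_\nu M_\nu^\ell .
\end{equation}
The right-hand side tends to zero for every $\ell$, because $M_\nu$ is logarithmic in $1/\eta_\nu$.

Pass to a subsequence along which $J_\nu'\to J_*$ and $\cF_\nu\to\cF_*$. The state $J_*$ commutes with each $P_\alpha\ox I$ and assigns to it the probability $1/p$. Thus, the range of $J_*$ contains a nonzero vector $(I\ox V_\alpha)\varphi_\alpha$, where $V_\alpha=V_\alpha P_\alpha$ maps $\mC^k$ to $\fH$. Let $R$ run over the Kraus operators of $\cF_*$. By (\ref{words}), the vector $(I\ox RwV_\alpha)\varphi_\alpha$ is in the range of $\Pi$. It is also in the range of $P_\alpha\ox I$, so that it is a multiple of $\varphi_\alpha$. This means that $RwV_\alpha\in\mC P_\alpha$. For any two products $w$, $w'$, we conclude that
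\[
    V_\alpha^\dagger w^\dagger w'V_\beta=\sum_R(RwV_\alpha)^\dagger Rw'V_\beta\in\mC P_\alpha P_\beta,
\]
which is (\ref{code}).
\end{proof}

The lemma applies when the error tends to zero. The next theorem removes this requirement over an infinite horizon.

\begin{thm}
\label{th:factor}
Suppose $\Phi\in\cR_\infty$. Then $\Phi=\Phi'\cC_\bk\Phi''$ for some channels $\Phi'$, $\Phi''$, where $\bk$ is the type of a code for the space (\ref{S}).
\end{thm}
\begin{proof}
We first extract an idempotent factor by a standard argument for compact semigroups. Any element of $\cR_\infty$ is a limit of propagators whose durations tend to infinity. By halving the time intervals and passing to a subsequence, it is a product of two elements of $\cR_\infty$. Starting from $\Psi_0:=\Phi$, we can thus write $\Psi_{\nu-1}=\Lambda_\nu\Psi_\nu$ with all factors in $\cR_\infty$. Choose $\nu_1<\nu_2<\ldots$ so that $\Lambda_1\cdots\Lambda_{\nu_j}\to\Lambda$ and $\Psi_{\nu_j}\to\Psi$. Let $\Upsilon\in\cR_\infty$ be a limit point of the products $\Lambda_{\nu_j+1}\cdots\Lambda_{\nu_{j+1}}$. Then $\Phi=\Lambda\Psi$ and $\Psi=\Upsilon\Psi$. The powers of $\Upsilon$ have an idempotent limit point $\cP\in\cR_\infty$, namely the spectral projection for the eigenvalues of unit modulus. Hence, $\Phi=\Lambda\cP\Psi$.

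The fixed points of a finite-dimensional channel have the form $0\oplus\bigoplus_\alpha\xi_\alpha\ox\omega_\alpha$ with respect to an orthogonal decomposition of the space, where $\xi_\alpha$ are arbitrary matrices of certain orders $k_\alpha$, and $\omega_\alpha$ are fixed states \cite{BNPV}. Apply this to $\cP$, whose range consists of its fixed points. Let $\cE$ append the state $\omega_\alpha$ to the $\alpha$th diagonal block of a matrix of order $k$, discarding the off-diagonal blocks. Let $\cF$ be $\cP$ followed by the blockwise partial traces. Then $\cP=\cE\cC_\bk\cF$ and $\cF\cP\cE=\cC_\bk$. The first equality gives the factorization, and the second one gives the code by Lemma~\ref{lem:det}.
\end{proof}

\begin{thm}
\label{th:time}
Suppose $2\le K\le d$, and let $q:=q(\cS)$ for the space (\ref{S}).
\begin{itemize}
\item[(a)] If $K\le q$, then the system has a perfect $K$-level memory for a constant Hamiltonian.
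\item[(b)] If $K>q$, then $\tau_K(\eps)<+\infty$ whenever $0<\eps<\min\{1,\,2K(K-q)/(K^2-1)\}$. For a qubit, this is the range $0<\eps<1$.
\item[(c)] The matrix $A$ is Hurwitz for every constant energy vector if and only if $\cS$ has no codes other than those of type $(1)$.
\end{itemize}
\end{thm}
\begin{proof}
Part (a) follows from Theorem~\ref{th:static} and (\ref{perfect}). If (b) fails, then there is a sequence of Hamiltonians, memories and times $t_\nu\to+\infty$ with $\Delta(t_\nu)\le\eps(K^2-1)$. Along a subsequence, $\dim\fG$ is constant, and the isometries, auxiliary states and propagators converge to some $U$, $\omega$ and $\Phi\in\cR_\infty$. By Theorem~\ref{th:factor}, $\Phi$ has Kraus operators of rank at most $\max_\alpha k_\alpha\le q$. The same is then true of the map $\xi\mapsto\Tr_\fG(U^\dagger\Phi(U(\xi\ox\omega)U^\dagger)U)$. In terms of its Kraus operators $R$, the limit values of $f$ and $f_0$ satisfy
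\[
    f=\frac1{K^2}\sum_R|\Tr\, R|^2\le\frac q{K^2}\sum_R\Tr(R^\dagger R)=\frac qKf_0 .
\]
By (\ref{Del}), the limit of $\Delta(t_\nu)$ is at least $(K^2-1)(1-f_0)+2K(K-q)f_0$. This exceeds $\eps(K^2-1)$, which is a contradiction.

For (c), a code of any other type gives two states which remain orthogonal in (\ref{cons}), so that $A$ is not Hurwitz for (\ref{Hc}). Conversely, suppose $A$ is not Hurwitz for some energy vector. Since the propagators are bounded, the generator has a traceless eigenvector whose eigenvalue is on the imaginary axis. No limit point of $\Phi_{t,0}$, as $t\to+\infty$, annihilates this eigenvector, whereas a channel which factors through $\cC_{(1)}$ does. Theorem~\ref{th:factor} now provides a code of another type.
\end{proof}

\section{SUPERACTIVATION BY DIRECT ENERGY COUPLING}

Consider $N$ finite-level systems, each of which is coupled to its own vacuum fields and has a space $\cS_s$ from (\ref{S}). Their interconnection acts on $\fH_1\ox\ldots\ox\fH_N$, keeps the individual Lindblad operators and has an arbitrary joint Hamiltonian. For $N=2$, this is the interconnection of \cite{VP}, whose energy vector consists of two individual parts and the direct coupling vector $E^{(12)}$. The algebra $\cA$ of the interconnection is the tensor product of the individual algebras. Therefore, Theorem~\ref{th:time} applies with
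\begin{equation}
\label{tensor}
    \cS=\cS_1\ox\ldots\ox\cS_N .
\end{equation}

Operator systems are precisely the spaces $\mathrm{span}\{R_j^\dagger R_k\}$ formed from the Kraus operators of channels, and their codes are the zero-error codes of these channels; see \cite{DSW} and \cite[Section~2]{S}. Thus, the number of qubits per component which copies of a given system can store forever, $\lim_{N\to\infty}N^{-1}\log_2q(\cS_1^{\ox N})$, is a zero-error quantum capacity. Although (\ref{S}) has a special form, this imposes no restriction on the coding problem.

\begin{thm}
\label{th:univ}
Suppose $\cT$ is an operator system on $\mC^{d_0}$, and $g$ is a positive integer with $g^2\ge\dim\cT$. Then there is a system with $d_0g$ levels and two Lindblad operators whose space $\cS$ in (\ref{S}) has the following property. For every operator system $\cS'$, the spaces $\cS\ox\cS'$ and $\cT\ox\cS'$ have codes of the same types.
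\end{thm}
\begin{proof}
Choose a Hermitian basis $I,T_1,\ldots,T_l$ of $\cT$ and linearly independent Hermitian matrices $I,\sigma_1,\ldots,\sigma_l$ of order $g$. The matrix $G:=I+\eta\sum_jT_j\ox\sigma_j$ is positive definite for small $\eta>0$. Let $x_1$, $x_2$ generate the algebra $\mC^{g\times g}$; for example, take the cyclic shift and a diagonal matrix with distinct entries. Put
\begin{equation}
\label{sim}
    c_j:=G^{1/2}(I\ox x_j)G^{-1/2},
    \qquad j=1,2 .
\end{equation}
Then $G^{1/2}\cS G^{1/2}$ is spanned by the matrices $(I\ox x)G(I\ox y)$ with $x,y\in\mC^{g\times g}$. Since the maps $z\mapsto xzy$ span all linear maps on $\mC^{g\times g}$, it follows that
\[
    G^{1/2}\cS G^{1/2}=\cT\ox\mC^{g\times g}.
\]
A congruence does not change the code types, because it can be absorbed in the operators $V_\alpha$ in (\ref{code}). Nor does the factor $\mC^{g\times g}$ change them. In one direction, replace $V_\alpha$ with $V_\alpha\ox e$ for a unit vector $e\in\mC^g$. In the other direction, replace $V_\alpha$ with $(I\ox e_\alpha^\dagger)V_\alpha$, where $e_\alpha\in\mC^g$ is chosen so that the result is nonzero.
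\end{proof}

\begin{cor}
\label{cor:super}
The following finite-level systems exist, each with two Lindblad operators.
\begin{itemize}
\item[(a)] An eight-level system with $\tau_2(\eps)<+\infty$ for all $\eps<1$, two copies of which have a perfect qubit memory for a constant joint Hamiltonian.
\item[(b)] For any $N_0$, an eight-level system such that interconnections of at most $N_0$ copies have $\tau_2(\eps)<+\infty$ for all $\eps<1$, while a larger interconnection has a perfect qubit memory.
\item[(c)] Two systems such that any interconnection of copies of only one of them has a Hurwitz matrix $A$ for every constant energy vector, while an interconnection of one copy of each has a perfect qubit memory.
\end{itemize}
\end{cor}
\begin{proof}
Shirokov \cite[Theorem~1]{S} gives explicit four-dimensional operator systems $\cT_\theta$ on $\mC^4$, with $0<\theta<\pi$, which have three properties: $q(\cT_\theta)=1$; $q(\cT_\theta^{\ox N})\ge2$ if $N\theta=\pi$; and $q(\cT_\theta^{\ox N})=1$ if $N\theta\le2\ln(3/2)$. Apply Theorem~\ref{th:univ} with $g=2$, one tensor factor at a time, and then (\ref{tensor}) and Theorem~\ref{th:time}. This gives (a) for $\theta=\pi/2$, and (b) for $\theta=\pi/N$ with large $N$. Cubitt and Smith \cite{CS} construct two channels such that no tensor power of either has two inputs with orthogonal outputs, while one use of their product transmits a qubit without error. The same argument, with Theorem~\ref{th:time}(c), gives (c).
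\end{proof}

The direct coupling is essential in (a). If $E^{(12)}=0$, then the propagator is a tensor product. Its long-time limits have Kraus operators of rank one by Theorem~\ref{th:factor}, and the proof of Theorem~\ref{th:time}(b) applies.

There are also many systems which cannot be activated. Suppose $\cS_1$ contains the projections $ee^\dagger$ onto the vectors of an orthonormal basis. If $V$ is a code of type $(K)$ for $\cS_1\ox\cS'$, then one of the operators $(e^\dagger\ox I)V$ is nonzero and is a code for $\cS'$. Hence, $q(\cS_1\ox\cS')=q(\cS')$, as observed for channels in \cite{SS}. This applies to any qubit with a nonscalar Lindblad operator, since its algebra $\cA$ contains a matrix of rank one. It applies whenever $\cA$ is the full matrix algebra, which is the generic case for $r\ge2$. It also applies to a damped oscillator truncated to $d$ levels, for which the operators $(a^\dagger)^ja^j$ span the diagonal matrices. Any finite interconnection of such systems has $\tau_2(\eps)<+\infty$ for all $\eps<1$.

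\section{MEMORY DIMENSION BOUND FOR DAMPED OSCILLATORS}

We now remove the truncation. Consider $N$ oscillators on $\fH:=L^2(\mR^N)$ with annihilation operators $a_s$ and Lindblad operators $c_s:=\sqrt{\kappa_s}a_s$, where $\kappa_s>0$. Put
\begin{equation}
\label{Gam}
    \hat n:=\sum_{s=1}^Na_s^\dagger a_s,
    \qquad
    \bar\kappa:=\frac1N\sum_{s=1}^N\kappa_s,
    \qquad
    \Gamma:=\prod_{s=1}^N\max\Big\{1,\frac{\bar\kappa}{\kappa_s}\Big\}.
\end{equation}
In order to admit any self-adjoint Hamiltonian $H$ on $\fH$, we write the master equation for the joint state with the reference in the integral form
\begin{equation}
\label{mild}
    J(t)=\re^{-itH}J(0)\re^{itH}+\int_0^t\re^{-i(t-t')H}\cD(J(t'))\re^{i(t-t')H}\rd t' .
\end{equation}
A \emph{solution} is a trace-norm continuous family of states which satisfies (\ref{mild}) and for which $\Tr(J(t)\hat n^2)$ is locally bounded. The last condition makes $\cD(J(t))$ locally bounded in the trace norm.

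Let $K_*$ be the largest $K$ for which there are $H$, an isometry $U:\mC^K\ox\fG\to\fH$ and a solution of the perfect memory form (\ref{perfect}) with
\begin{equation}
\label{bounded}
    \sup_{t\ge0}\Tr(J(t)\hat n^2)<+\infty .
\end{equation}
The trivial value $K=1$ is allowed, so that $K_*\ge1$.

By the commutation relations $[a_s,a_s^\dagger]=1$, the purity of a solution satisfies, for almost all $t$,
\begin{equation}
\label{purity}
    \frac{\rd}{\rd t}\|J\|_2^2=2\Tr(J\cD(J))=N\bar\kappa\|J\|_2^2-\cI(J),
    \qquad
    \cI(J):=\sum_{s=1}^N\kappa_s\|[a_s,J]\|_2^2,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert-Schmidt norm. The differentiation is justified since $\re^{itH}J(t)\re^{-itH}$ is an indefinite integral by (\ref{mild}). The same identity holds for the difference of two solutions, which shows that a solution is determined by its initial value. The following lemma bounds the loss of purity caused by the presence of a memory.

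\begin{lem}
\label{lem:unc}
Suppose a state $J=U(\Omega\ox\omega)U^\dagger$ satisfies $\Tr(J\hat n^2)<+\infty$. Then $\cI(J)\ge\bar\kappa\ln(K/\Gamma)\|J\|_2^2$.
\end{lem}
\begin{proof}
Let $\widehat J(z):=\Tr_\fH(J\exp\sum_s(z_sa_s^\dagger-\bar z_sa_s))$, with $z\in\mC^N$, be the matrix-valued characteristic function of $J$. That of $[a_s,J]$ is $-z_s\widehat J(z)$. For a vector $y$ with positive entries, let $\cN_y$ be the additive Gaussian noise channel, which multiplies characteristic functions by $\exp(-\sum_sy_s|z_s|^2)$. Take $y_s:=\kappa_s/\bar\kappa$. The Plancherel identity and Jensen's inequality, applied to the probability density proportional to $\|\widehat J(z)\|_2^2$, give
\begin{equation}
\label{Jensen}
    \Tr(J\cN_y(J))\ge\|J\|_2^2\exp\Big(-\frac{\cI(J)}{\bar\kappa\|J\|_2^2}\Big).
\end{equation}

We bound the left-hand side by means of the transposition $\Theta$ in the Fock basis, as in \cite{HW}. It replaces $z$ with $-\bar z$ in the characteristic function. Introduce auxiliary modes $b_1,\ldots,b_N$, and let $\cW$ be the channel from $2N$ modes to $N$ modes which keeps the modes $\sqrt2b_s+a_s^\dagger$. For a product input $\rho\ox\varrho$, its output has the characteristic function $\widehat\rho(-\bar z)\widehat\varrho(\sqrt2z)$. The trace-class operator
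\[
    \varrho_y:=\bigotimes_{s=1}^N\frac2{y_s+1}\Big(\frac{y_s-1}{y_s+1}\Big)^{b_s^\dagger b_s}
\]
has the characteristic function $\exp(-\frac12\sum_sy_s|z_s|^2)$. This is the formula for thermal states when all $y_s\ge1$, and it extends analytically to $y_s>0$. Consequently, $\cN_y(J)=\cW(\Theta(J)\ox\varrho_y)$. Also, $|\varrho_y|=\Gamma\varrho_{y'}$, where $y_s':=\max\{y_s,1/y_s\}$.

The partial transpose of $\Omega$ is $1/K$ times the swap operator. Hence, $|\Theta(J)|=I\ox\Theta(\rho)$, where $\rho:=U(K^{-1}I\ox\omega)U^\dagger$ is the reduced state of the oscillators. By the complete positivity of $\cW$,
\[
    \cN_y(J)\preccurlyeq\cW(|\Theta(J)|\ox|\varrho_y|)=\Gamma\, I\ox\cN_{y'}(\rho).
\]
It follows that $\Tr(J\cN_y(J))\le\Gamma\,\Tr(\rho\cN_{y'}(\rho))\le\Gamma\|\rho\|_2^2=(\Gamma/K)\|J\|_2^2$. Comparison with (\ref{Jensen}) completes the proof.
\end{proof}

\begin{thm}
\label{th:upper}
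Suppose a solution of (\ref{mild}) has the form (\ref{perfect}) with $K>\re^N\Gamma$. Then its mean photon number grows at least exponentially in time. In particular, $K_*\le\re^N\Gamma$.
\end{thm}
\begin{proof}
By (\ref{purity}) and Lemma~\ref{lem:unc}, $\|J(t)\|_2^2\le(\re^N\Gamma/K)^{\bar\kappa t}$. A state with mean photon number $\bar n$ assigns probability at least $1/2$ to the subspace $\hat n\le2\bar n$, whose dimension is at most $K(2\bar n+1)^N$. Its purity is therefore at least $(4K)^{-1}(2\bar n+1)^{-N}$.
\end{proof}

The proof is unchanged if $\re^{-itH}$ is replaced with the strongly continuous unitary propagator of a time-varying Hamiltonian.

\section{PERFECT OSCILLATOR MEMORY BY INTERCONNECTION}

We first split a $K$-level factor off a single oscillator. Let $\fK:=L^2((-1,1)^2)$ and $h:=\sqrt{\pi/(2K)}$. The Zak transform \cite{Z,PBM} is the map $U_K:\mC^K\ox\fK\to L^2(\mR)$ given by
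\[
    \big(U_K(e_j\ox g)\big)(h(2\mu+u)):=\frac1{\sqrt{2h}}\int_{-1}^1g(u,v)\re^{i\pi\mu v/K}\rd v,
    \qquad |u|<1,
\]
for integers $\mu\equiv j\pmod K$, and by zero for the other integers $\mu$. It is unitary by Parseval's identity. Suppose $g$ is smooth and vanishes with all its derivatives on the boundary of the square. Then its image is a Schwartz function. Integration by parts shows that the position $x$ acts on $g$ as $hu+ih^{-1}\partial_v$, while $\partial_x$ acts as $h^{-1}\partial_u$. Thus, on such functions,
\begin{equation}
\label{Zak}
    a=I\ox\frac{hu+h^{-1}(i\partial_v+\partial_u)}{\sqrt2},
    \qquad
    a^\dagger=I\ox\frac{hu+h^{-1}(i\partial_v-\partial_u)}{\sqrt2}.
\end{equation}
We also write $a$, $a^\dagger$ for the second factors. The noise can only reach $\mC^K$ through the boundary of the square, and the Hamiltonian has to keep the state away from this boundary.

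\begin{lem}
\label{lem:levels}
There are nested subspaces $\fK_0\subset\fK_1\subset\ldots$ of such functions, with dense union in $\fK$ and $\dim\fK_\ell=(5\ell+1)^2$, such that $a$ and $a^\dagger$ map $\fK_\ell$ into $\fK_{\ell+1}$ with norm at most $\sqrt KR_\ell$. Here, $R_\ell:=(\ell+2)^{C_1(\ell+1)}$, and neither the subspaces nor the constant $C_1$ depend on $K$.
\end{lem}
\begin{proof}
Put $\fK_\ell:=\fE_\ell\ox\fE_\ell$, where $\fE_\ell$ consists of the functions
\[
    g(u)=P(u)(1-u^2)^{-2\ell}\re^{-1/(1-u^2)}
\]
with polynomials $P$ of degree at most $5\ell$. The functions $g$, $ug$ and $g'$ belong to $\fE_{\ell+1}$. For $g'$, the polynomial is $(1-u^2)^2P'+4\ell u(1-u^2)P-2uP$. The union of the spaces $\fE_\ell$ contains all polynomial multiples of $\re^{-1/(1-u^2)}$ and is therefore dense.

Let $|P|$ be the sum of the moduli of the coefficients of $P$. Expansion of $P$ in the Legendre polynomials of the interval $[-\frac12,\frac12]$ gives $|P|\le C^{\ell+1}\|g\|$ for an absolute constant $C$. Since $y^{2\ell+2}\re^{-y}\le(2\ell+2)^{2\ell+2}$ for $y>0$, we also have $\|g'\|\le\sqrt2(28\ell+2)(2\ell+2)^{2\ell+2}|P|$. It remains to use (\ref{Zak}) along with $h<2$ and $h^{-1}\le\sqrt K$.
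\end{proof}

\begin{thm}
\label{th:lower}
There is an absolute constant $C_0\ge1$ with the following property. Suppose the oscillators are divided into a plant ($s\le m$) and a controller ($s>m$), where $1\le m<N$, and positive integers $K_1,\ldots,K_m$ satisfy
\begin{equation}
\label{budget}
    \kappa_{\rm c}:=\sum_{s>m}\kappa_s\ \ge\ C_0\sum_{s\le m}K_s\kappa_s .
\end{equation}
Then there is a constant self-adjoint Hamiltonian for which (\ref{mild}) has a solution satisfying (\ref{perfect}) and (\ref{bounded}) with $K=K_1\cdots K_m$. The Hamiltonian does not depend on the loss rates, and the stored variables act on the plant alone.
\end{thm}
\begin{proof}
The transforms $U_{K_s}$ of the plant oscillators, together with the identity on the controller, define a unitary operator $U:\mC^K\ox\fG\to\fH$, where $\fG:=\fK^{\ox m}\ox L^2(\mR^{N-m})$. We construct the dynamics on $\fG$ in four steps. The letter $C$ denotes constants which may depend on $N$, $K_s$ and $\kappa_s$.

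\emph{Step 1: shells.} Choose an orthonormal basis of $\fK$ adapted to Lemma~\ref{lem:levels}. A basis vector has \emph{level} $\ell$ if it belongs to $\fK_\ell\ominus\fK_{\ell-1}$. There is one vector of level $0$, and there are at most $(5\ell+1)^2$ vectors of level $\ell$. To a product basis vector $\beta$ of $\fK^{\ox m}$ with levels $\ell_1,\ldots,\ell_m$, we assign the weight
\[
    w(\beta):=2^{\ell_1^2+\ldots+\ell_m^2},
    \qquad{\rm so\ that}\qquad
    \zeta:=\sum_\beta\frac1{w(\beta)}<+\infty .
\]
Enumerate the Fock vectors of the controller as $e_1,e_2,\ldots$ in order of nondecreasing total photon number. The vector $e_\nu$ has fewer than $\nu$ photons, and the loss of a photon decreases $\nu$. The number of Fock vectors with at most $n$ photons is a polynomial in $n$. Hence, adding a photon multiplies $\nu$ by a factor which tends to $1$ as $\nu\to\infty$.

For $k\ge0$, the $k$th \emph{shell} is the span of the vectors $\beta\ox e_\nu$ with $2^k\le\nu w(\beta)<2^{k+1}$. For each $\beta$ with $w(\beta)\le2^k$, it contains exactly $2^k/w(\beta)$ of these vectors, and it contains none for the other $\beta$. Its dimension $d_k$ therefore satisfies
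\begin{equation}
\label{dk}
    1\le2^{-k}d_k\le\zeta,
    \qquad
    \lim_{k\to\infty}2^{-k}d_k=\zeta .
\end{equation}
Moreover, the fraction of its basis vectors with $\ell_s=\ell$ is at most $(5\ell+1)^22^{-\ell^2}$. This follows by replacing the $s$th factor of $\beta$ with the vector of level $0$.

Let $\Xi$ be the operator which equals $2^k$ on the $k$th shell. Let $\fG_0$ be the algebraic sum of the shells, which is invariant under all $a_s$ and $a_s^\dagger$. On the $k$th shell, the levels are at most $\sqrt k$. Hence, each of these operators has norm at most $C2^{k/2}$ there and raises the shell index by at most $2\sqrt k+C$. Summation over the shells gives, for any $\gamma\ge0$,
\begin{equation}
\label{order}
    \|\Xi^\gamma a_s\psi\|+\|\Xi^\gamma a_s^\dagger\psi\|\le C(\gamma)\|\Xi^{\gamma+1}\psi\|,
    \qquad \psi\in\fG_0 .
\end{equation}
We also have
\begin{equation}
\label{energy}
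    \|a_s^\dagger a_s\psi\|\le C\|\Xi\psi\|,
    \qquad \psi\in\fG_0 .
\end{equation}
For the controller, this holds since $a_s^\dagger a_s$ is diagonal and is less than $2^{k+1}$ on the $k$th shell. For the plant, the component of $\psi$ with $\ell_s=\ell$ has norm at most $2^{-\ell^2}\|\Xi\psi\|$, and the series $\sum_\ell R_\ell R_{\ell+1}2^{-\ell^2}$ converges.

\emph{Step 2: average drift.} In each shell, pass from the product basis to its discrete Fourier transform. Enumerate the new vectors, shell by shell, as $\psi_1,\psi_2,\ldots$. If $\psi_j$ is in the $k$th shell, then $2^k\le j\le2\zeta2^k$, and all its coordinates in the product basis of the shell have modulus $d_k^{-1/2}$. Consider the symmetric operator
\[
    Y:=\cD^\dagger(\Xi^2)=\sum_sc_s^\dagger\Xi^2c_s-\frac12(Q\Xi^2+\Xi^2Q)
\]
on $\fG_0$ and its matrix entries $Y_{jl}:=\langle\psi_j,Y\psi_l\rangle$. For $\psi_j$ in the $k$th shell,
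\begin{equation}
\label{Yjj}
    Y_{jj}=\sum_{s=1}^N\kappa_s\langle a_s\psi_j,(\Xi^2-4^k)a_s\psi_j\rangle .
\end{equation}

Let $s\le m$. The component of $\psi_j$ with $\ell_s=\ell$ has norm at most $(5\ell+1)2^{-\ell^2/2}$, and $a_s$ maps it into the shells with indices at most $k+2\ell+1$. Therefore,
\[
    \|\Xi a_s\psi_j\|\le C_2\sqrt{K_s}\,2^k,
    \qquad
    C_2:=\sum_{\ell\ge0}(5\ell+1)R_\ell\,2^{2\ell+1-\ell^2/2}<+\infty .
\]
Put $C_0:=4C_2^2$. By (\ref{budget}), the plant contributes at most $\frac14\kappa_{\rm c}4^k$ to (\ref{Yjj}).

Let $s>m$. The operator $a_s^\dagger(\Xi^2-4^k)a_s$ is diagonal in the product basis, so that the $s$th term of (\ref{Yjj}) is an average over the product basis of the shell. Photon loss never raises the shell index, and $\Xi^2-4^k\le-\frac344^k$ on the lower shells. To count the transitions to those shells, let $\Pi_\theta$ be the projection onto the span of the $e_\nu$ with $\nu<\theta$. Since $a_s\Pi_\theta=\Pi_\theta a_s\Pi_\theta$, we have, for integer $\theta\ge1$,
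\begin{equation}
\label{flux}
    \|\Pi_\theta a_s(I-\Pi_\theta)\|_2^2=\Tr(\Pi_\theta[a_s,a_s^\dagger])=\theta-1 .
\end{equation}
If $\theta$ is at least some constant $\theta_0$, then only the $e_\nu$ with $\theta\le\nu<2\theta$ contribute to (\ref{flux}). For $\theta=2^k/w(\beta)$, these are the vectors which accompany $\beta$ in the $k$th shell. The contribution of the controller to (\ref{Yjj}) is thus at most
\[
    -\frac34\kappa_{\rm c}4^k\,\frac1{d_k}\sum_{\beta:\ w(\beta)\le2^k/\theta_0}\Big(\frac{2^k}{w(\beta)}-1\Big)
    =-\Big(\frac34+o(1)\Big)\kappa_{\rm c}4^k,
\]
as $k\to\infty$, where (\ref{dk}) is used. Altogether, for all $j$,
\begin{equation}
\label{drift}
    Y_{jj}\le-\frac14\kappa_{\rm c}\|\Xi\psi_j\|^2+C .
\end{equation}

\emph{Step 3: Hamiltonian and Lyapunov operator.} Fix any $\lambda>0$, on which the constants $C$ may now also depend. Define a self-adjoint operator $H_0$ on $\fG$, and the Hamiltonian of the interconnection, by
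\begin{equation}
\label{H}
    H_0\psi_j:=\lambda j^{10}\psi_j,
    \qquad
    H:=U(I\ox H_0)U^\dagger .
\end{equation}
We cancel the off-diagonal part of $Y$ by a correction to $\Xi^2$, as in the perturbed test function method \cite{Ku}. Let $\chi$ have the Hermitian matrix
\[
    \chi_{jj}:=0,
    \qquad
    \chi_{jl}:=\frac{iY_{jl}}{\lambda(j^{10}-l^{10})}
    \quad{\rm for}\ j\ne l .
\]
With $n:=\max\{j,l\}$, the estimate (\ref{order}) gives $|Y_{jl}|\le Cn^4$ and $\|\cD^\dagger(\psi_j\psi_l^\dagger)\|\le Cn^2$. Since $|j^{10}-l^{10}|\ge n^9$, we obtain $|\chi_{jl}|\le Cn^{-5}$. There are fewer than $2n$ pairs $(j,l)$ for each $n$. Hence, the series for $\chi$ and $\cD^\dagger(\chi)$ converge absolutely in the operator norm.

By construction, the form $Y+i[H_0,\chi]$ on $\fG_0$ is the diagonal part of $Y$, and $H_0$ commutes with $\Xi$. In view of (\ref{drift}), the operator $V:=\Xi^2+\chi+\|\chi\|I\succcurlyeq\Xi^2$ satisfies
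\begin{equation}
\label{Lyap}
    i[H_0,V]+\cD^\dagger(V)\preccurlyeq-\frac14\kappa_{\rm c}V+CI
\end{equation}
in the sense of quadratic forms on $\fG_0$. By (\ref{order}), this extends to the space $\fG_\infty$ of vectors which are in the domains of all powers of $\Xi$.

\emph{Step 4: the solution.} We follow the construction of the minimal solution \cite{D} and use (\ref{Lyap}) to exclude explosion, in the spirit of \cite{CF}. By (\ref{energy}), the nonnegative operator $Q$ has relative bound zero with respect to $H_0$. Hence, $G_0:=-iH_0-\frac12Q$, on the domain of $\Xi^{10}$, generates a contraction semigroup \cite[Section~3.3]{P}. By (\ref{order}), $Q$ maps the domain of $\Xi^{\gamma+2}$ into that of $\Xi^\gamma$. Repeated use of $H_0=i(G_0+\frac12Q)$ then shows that the domain of $G_0^n$ is that of $\Xi^{10n}$. Thus, both $\re^{tG_0}$ and the $c_s$ act continuously on $\fG_\infty$, equipped with the norms $\|\Xi^\gamma\cdot\|$, and the action of the semigroup is smooth in $t$.

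Put $\cJ(\rho):=\sum_sc_s\rho c_s^\dagger$ and define the nonnegative operators
\[
    \pi_0(t):=\re^{tG_0}\psi_1\psi_1^\dagger(\re^{tG_0})^\dagger,
    \qquad
    \pi_{n+1}(t):=\int_0^t\re^{(t-t')G_0}\cJ(\pi_n(t'))(\re^{(t-t')G_0})^\dagger\rd t' .
\]
Each of them is a mixture of vectors from a compact subset of $\fG_\infty$, which justifies the following differentiations. The partial sums $\omega_n:=\pi_0+\ldots+\pi_n$ satisfy
\begin{equation}
\label{partial}
    \dot\omega_n=-i[H_0,\omega_n]+\cD(\omega_n)-\cJ(\pi_n).
\end{equation}
Since $\cJ(\pi_n)\succcurlyeq0$, we have $\Tr\,\omega_n\le1$, and (\ref{Lyap}) gives $\frac{\rd}{\rd t}\Tr(V\omega_n)\le-\frac14\kappa_{\rm c}\Tr(V\omega_n)+C$. Therefore, $\Tr(\Xi^2\omega_n(t))$ is bounded uniformly in $n$ and $t$. The same bound holds for the increasing limit $\omega(t):=\lim_n\omega_n(t)$.

By (\ref{energy}), the trace norms of $\cD(\rho)$ and $\cJ(\rho)$ are at most $C\,\Tr(\Xi^2\rho)$ for $\rho\succcurlyeq0$. We can thus pass to the limit in the integral form of (\ref{partial}) by dominated convergence. The term $\cJ(\pi_n)$ disappears, so that $\omega(t)$ satisfies (\ref{mild}) on $\fG$ with the Hamiltonian $H_0$. Taking the trace gives $\Tr\,\omega(t)=1$.

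Finally, the operators $a_s$ and $a_s^\dagger a_s$ on $\fH$ are closed. By (\ref{Zak}) and (\ref{energy}), they act trivially on the first factor of $\mC^K\ox\mathrm{dom}\,\Xi$. Hence, $J(t):=U(\Omega\ox\omega(t))U^\dagger$ is a solution of (\ref{mild}) for the Hamiltonian (\ref{H}), and (\ref{energy}) implies (\ref{bounded}).
\end{proof}

This memory does not require the plant noise to be pure loss. Any polynomial $c$ in $a_s$, $a_s^\dagger$, for one $s\le m$, raises the level by at most its degree and has norm $\re^{O(\ell\ln\ell)}$ on $\fK_\ell$. The same estimates therefore give (\ref{order}) and (\ref{energy}) for $c$, along with $\|\Xi c\psi_j\|\le C2^k$. If finitely many such Lindblad operators are added with sufficiently small rates, then (\ref{drift}) holds with $\frac18$ in place of $\frac14$, and the rest of the proof applies with the same Hamiltonian. This covers weak heating and dephasing of the plant.

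\begin{thm}
\label{th:law}
For any $N\ge1$ and any positive loss rates,
\begin{equation}
\label{both}
    \max\big\{(4C_0)^{-N}\Gamma,\ 2^{\lfloor N/(4C_0)\rfloor}\big\}\le K_*\le\re^N\Gamma .
\end{equation}
Here, $\Gamma$ is given by (\ref{Gam}), and $C_0$ is the constant of Theorem~\ref{th:lower}. In particular, (\ref{law}) holds.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the first lower bound, let the plant consist of the oscillators with $\kappa_s\le\bar\kappa/(2C_0)$, and put $K_s:=\lfloor\bar\kappa/(2C_0\kappa_s)\rfloor\ge\bar\kappa/(4C_0\kappa_s)$. Each of the other oscillators contributes a factor of at most $2C_0$ to $\Gamma$, so that $\prod_sK_s\ge(4C_0)^{-N}\Gamma$. For the second lower bound, let the plant consist of the $\lfloor N/(4C_0)\rfloor$ least damped oscillators, and put $K_s:=2$.

In both cases, the right-hand side of (\ref{budget}) is at most $N\bar\kappa/2$. The total loss rate of the plant is then also at most $N\bar\kappa/2$, so that (\ref{budget}) holds and Theorem~\ref{th:lower} applies. If the plant is empty, the corresponding bound follows from $K_*\ge1$. To obtain (\ref{law}), note that the ratio of $\Gamma$ to $\prod_s(\bar\kappa/\kappa_s)$ equals $\prod_s\max\{1,\kappa_s/\bar\kappa\}$, which lies between $1$ and $\re^N$.
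\end{proof}

For two oscillators with $\kappa_1\le\kappa_2$, the bounds (\ref{both}) show that $K_*$ is within absolute constant factors of $\kappa_2/\kappa_1$. A more strongly damped controller thus increases the size of the perfect memory. For $N$ identical oscillators, $\log_2K_*$ is of order $N$ as $N\to\infty$.

The constant $C_0$ has not been optimized, and the exact term of order $N$ in (\ref{law}) remains open. Theorem~\ref{th:upper} concerns exact storage only, in contrast to Theorem~\ref{th:time}(b). All the results refer to the Markovian model of \cite{VP}, in which the coupling operators do not depend on the Hamiltonian, and they place no locality restriction on the direct coupling.

\end{document}
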